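\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\bfe}{\boldsymbol{\eta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\ALG}{\textnormal{DSGT$m$--TV}}
\allowdisplaybreaks

\begin{document}

\title{Momentum Can Turn Gradient Tracking into Gradient Ascent over Time-Varying Networks}
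\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that agents running heavy-ball gradient tracking reach consensus and track the global gradient. Must they move downhill? We show that over time-varying networks they need not. For the \ALG\ algorithm with uncoordinated stepsizes and momentum parameters, we identify a scalar, the mobility, whose sign decides the outcome for small stepsizes. Positive mobility gives linear convergence to the minimizer, up to a mean-square error proportional to the stepsize. Negative mobility makes the same algorithm a maximizer: it is repelled by the minimizer of every smooth strongly convex objective and converges linearly to the maximizer of every smooth strongly concave one. Reversal is impossible on networks of period one or two, but it occurs with period three, and with two agents. It also occurs on connected undirected graphs with equal-neighbor weights, where the mobility, as a function of the momentum, can have any finite pattern of signs that starts positive. Finally, no constant tuning with nonzero momentum excludes reversal. Push-sum normalization excludes it exactly when the stepsizes are proportional to one minus the momentum parameters.
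\end{abstract}

\section{Introduction}
In decentralized learning, agents train a common model by exchanging messages with their neighbors, often over one-way links that change with time. Nguyen, Wang, Nguyen, Nedi\'c and Poor~\cite{source} proposed the \ALG\ algorithm for this setting. It averages models with row-stochastic weights, tracks the global gradient with column-stochastic weights, and lets every agent choose its own stepsize and heavy-ball momentum. Their analysis follows a weighted average of the models. This average takes a gradient step of positive length, and the momentum enters as a perturbation, which is controlled by keeping it of the order of the stepsize.

In practice, momentum is held at a value such as $0.9$ while the stepsize is reduced. One then expects the danger to be a loss of consensus. We ask what happens when consensus survives: \emph{is the effective stepsize of the network still positive?}

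It need not be. Take two agents who communicate in every round. Both give agent~1 the same weight, which runs cyclically through
\[
0.9,\quad 0.7,\quad 0.3,\quad 0.1,\quad 0.3,\quad 0.7,
\]
and they split their gradient trackers in the same proportions. Consensus is exponentially stable for every common momentum $\beta<1$. With a small common stepsize $\alpha$, however, the pair behaves like gradient descent with stepsize
\begin{equation}\label{eq-intro}
\alpha\,\frac{0.84-\beta}{(1-\beta)^2}.
\end{equation}
At $\beta=0.9$ this equals $-6\alpha$. The two agents climb the objective together, even if their data are identical, and reducing $\alpha$ does not help. This paper determines when such a reversal occurs and how to prevent it.

\subsection{Literature Review}
The $AB$/Push-Pull method~\cite{xin2018,pu2021} converges linearly over static directed graphs, and over time-varying ones~\cite{saad,nedicAB}. Heavy-ball momentum was added in~\cite{xinHB} for static graphs and in~\cite{accAB} for time-varying graphs. Both works use exact gradients and require the momentum to lie below a network-dependent bound. The stochastic result of~\cite{source} requires momentum of the order of the largest stepsize. All of these are sufficient conditions for convergence. It is also known that switching topologies make second-order consensus more delicate than first-order consensus~\cite{ren}. The effect studied here is different, since it arises while consensus is stable.

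Without momentum, linear speedup has been proved for static directed graphs~\cite{liang} and for time-varying doubly stochastic weights~\cite{algh}. The closest work to ours is that of Wang, He, Alghunaim and Yuan~\cite{limits}, who find the leading noise term of stochastic Push-Pull on periodic networks. They introduce an average descent gain and show that it is positive. Our mobility reduces to their gain for periodic weights, a common stepsize and zero momentum. We also use their Poisson-equation correction for the tracking error. Our second correction, which averages a gain of varying sign, is an instance of the perturbed test function method~\cite{kushner}.

The word mobility comes from statistical physics, where a particle that drifts against a small applied force is said to have absolute negative mobility~\cite{eichhorn,joubaud}. We know of no earlier report of this effect in decentralized optimization. The normalization in Section~\ref{sec-tuning} is the push-sum device of~\cite{kempe}, which was combined with gradient tracking in~\cite{diging}.

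\subsection{Outline and Summary of Contributions}
\subsubsection{\textbf{A sign criterion}} On any network with stable consensus, periodic or not, positive mobility implies minimization and negative mobility implies maximization (Theorem~\ref{th-main}). The momentum need not be small. The steady-state error is $\mathcal{O}(\alpha\sigma^2)$, whereas the bound of~\cite{source} does not vanish with $\alpha$.

\subsubsection{\textbf{Minimal period}} Reversal cannot occur when the row-stochastic weights are doubly stochastic or have period at most two (Proposition~\ref{prop-safe}). Period three suffices for every $\beta\in(0,1)$ (Example~\ref{ex-three}).

\subsubsection{\textbf{Arbitrary dependence on the momentum}} On undirected graphs with equal-neighbor weights, the mobility can approximate, up to scale, any continuous function of $\beta$ that is nonnegative at zero (Theorem~\ref{th-universal}). A network therefore need not have a momentum threshold: minimization and maximization can alternate any finite number of times as $\beta$ grows.

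\subsubsection{\textbf{The safe tunings}} Every constant tuning in which some agent uses momentum is reversed by some network with stable consensus. After push-sum normalization, exactly one ratio of stepsizes is never reversed (Theorem~\ref{th-tuning}).

Section~\ref{sec-problem} states the problem, and Section~\ref{sec-algo} defines the mobility. Section~\ref{sec-analysis} proves the sign criterion. Section~\ref{sec-reversal} constructs the reversing networks, and Section~\ref{sec-conc} concludes.

\subsection{Notational Conventions}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector and $e_i$ for the $i$-th unit vector. The orthogonal projector onto $\one^\perp$, in any dimension, is $P$. Points of the model space $\R^p$ are rows, all other vectors are columns, and $(X;Y)$ denotes vertical stacking. The norm $\|\cdot\|$ is the Frobenius norm on arrays with $p$ columns and the spectral norm on matrices acting on them. For a matrix sequence, $M_{t:k}=M_{t-1}\cdots M_k$ and $M_{k:k}=I$. The constants $C>0$ and $\rho\in(0,1)$ may change from line to line. They never depend on time indices, the stepsize scale $\alpha$, the noise level $\sigma$ or the initial models.

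\section{Problem Formulation}\label{sec-problem}
There are $n\ge2$ agents. Agent $i$ holds $f_i:\R^p\to\R$, and the goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$. At time $k$, agent $i$ has a model $x_k^i$ and draws a gradient estimate $g_k^i$. The initial models are deterministic, and $\mathcal F_k$ is generated by the estimates drawn before time $k$.

\subsection{Assumptions}
\begin{assumption}\label{as-smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as-convex}
For a sign $\varsigma\in\{+1,-1\}$ and some $\mu>0$, the function $\varsigma f$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{as-noise}
For all $i$ and $k$, $\E[g_k^i|\mathcal F_k]=\nabla f_i(x_k^i)$ and $\E[\|g_k^i-\nabla f_i(x_k^i)\|^2|\mathcal F_k]\le\sigma^2$, where $\sigma\ge0$.
\end{assumption}
Let $x^*$ be the unique stationary point of $f$. The setting of~\cite{source} is $\varsigma=+1$. We also allow $\varsigma=-1$, where $x^*$ is the global maximizer, in order to describe what a reversed algorithm computes.

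\subsection{Communication Networks}
By a \emph{network} we mean a deterministic sequence $\{(A_k,B_k)\}_{k\ge0}$ that satisfies the conditions of~\cite{source}, namely:
\begin{assumption}\label{as-net}
Each $A_k$ is row-stochastic and each $B_k$ is column-stochastic. Their $(i,j)$ entries are positive exactly when $(j,i)$ is an edge of a strongly connected directed graph $\mathbb G_k$ that has all self-loops. Every positive entry is at least a constant $a>0$.
\end{assumption}
The standard \emph{equal-neighbor weights} put $[A_k]_{ij}=1/\mathrm{indeg}_k(i)$ and $[B_k]_{ij}=1/\mathrm{outdeg}_k(j)$ on each edge, with self-loops counted once in the degrees. On an undirected graph they satisfy $B_k=A_k^\T$.

\section{The \ALG\ Algorithm and Its Mobility}\label{sec-algo}
\subsection{Compact Form}
Let $\bx_k,\by_k,\bg_k\in\R^{n\times p}$ stack the models, trackers and gradient estimates. Let $\bb\in[0,1)^n$ collect the momentum parameters and put $D_\beta=\Diag(\bb)$. Starting from arbitrary $\bx_{-1},\bx_0$ and from $\by_0=\bg_0$, the iteration is
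\begin{subequations}\label{eq-alg}
\begin{align}
\bx_{k+1}&=A_k\bx_k-\alpha D_k\by_k+D_\beta(\bx_k-\bx_{k-1}),\\
\by_{k+1}&=B_k\by_k+\bg_{k+1}-\bg_k.\label{eq-y}
\end{align}
\end{subequations}
The algorithm of~\cite{source} has $D_k=\Diag(d)$ with $d\ge0$ and $d\neq0$, so that agent $i$ uses the stepsize $\alpha d_i$. We allow any bounded deterministic sequence of diagonal matrices $D_k$ that does not depend on $\alpha$. With $\bz_k=(\bx_k;\bx_{k-1})$,
\begin{equation}\label{eq-z}
\bz_{k+1}=\cA_k\bz_k-\alpha(D_k\by_k;0),\qquad
\cA_k=\begin{bmatrix}A_k+D_\beta&-D_\beta\\ I&0\end{bmatrix}.
\end{equation}
Since $\cA_k\one=\one$, we have $P\cA_k=P\cA_kP$.

\begin{definition}
A row-stochastic sequence $\{A_k\}$, or a network containing it, \emph{agrees at} $\bb$ if $\|P\cA_{t:k}\|\le C\rho^{t-k}$ for all $t\ge k\ge0$.
\end{definition}
Agreement means that the gradient-free recursion
\begin{equation}\label{eq-free}
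u_{k+1}=A_ku_k+D_\beta(u_k-u_{k-1})
\end{equation}
reaches consensus at a uniform exponential rate.

\subsection{Mobility}
Define $\pi_0=\one/n$ and $\pi_{k+1}=B_k\pi_k$. These vectors describe how the tracked gradient is shared among the agents. The following facts are standard.

\begin{lemma}\label{lem-basic}
Every network satisfies $\|B_{t:k}P\|\le C\rho^{t-k}$ and $[\pi_k]_i\ge a^{n-1}/n$, and it agrees at $\bb=0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app-basic}.\end{proof}

The analysis in~\cite{source} weighs the models by stochastic vectors with $\phi_k^\T=\phi_{k+1}^\T A_k$. The next lemma gives their counterpart for~\eqref{eq-free}.

\begin{lemma}\label{lem-psi}
If $\{A_k\}$ agrees at $\bb$, there is a unique bounded sequence $\psi_k\in\R^n$ such that, for all $k\ge0$,
\begin{equation}\label{eq-psi}
\psi_k^\T=\psi_{k+1}^\T A_k+(\psi_{k+1}-\psi_{k+2})^\T D_\beta,\qquad
\one^\T\psi_k-\bb^\T\psi_{k+1}=1.
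\end{equation}
The vectors $\omega_k=(\psi_k;-D_\beta\psi_{k+1})$ satisfy $\omega_k^\T=\omega_{k+1}^\T\cA_k$, $\omega_k^\T\one=1$ and $\lim_{t\to\infty}\cA_{t:k}=\one\omega_k^\T$.
\end{lemma}
\begin{proof}See Appendix~\ref{app-basic}.\end{proof}

Thus $[\psi_k]_i$ is the shift in the final consensus value caused by a unit displacement of agent $i$ at time $k$. It can be negative: a displaced agent is pulled back, overshoots because of its momentum, and may be heard by the others mainly during the overshoot.

\begin{definition}
For a network that agrees at $\bb$, put $m_k=n\,\psi_{k+1}^\T D_k\pi_k$. The \emph{lower} and \emph{upper mobility} are
\[
m^-=\sup_{T\ge1}\,\liminf_{k\to\infty}\frac1T\sum_{t=k}^{k+T-1}m_t,\qquad
m^+=\inf_{T\ge1}\,\limsup_{k\to\infty}\frac1T\sum_{t=k}^{k+T-1}m_t .
\]
When they coincide, their common value $m$ is the \emph{mobility}.
\end{definition}
All limit points of the Ces\`aro means of $m_k$ lie between $m^-$ and $m^+$, so $m^-\le m^+$. Neither number depends on the objective.

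\begin{lemma}\label{lem-cont}
Let $D_k$ be constant and fix $T$. Consider the $T$-periodic sequences of row-stochastic $A_k$ and column-stochastic $B_k$, with any zero pattern, and the vectors $\bb$, for which $P\cA_{T:0}$ and $B_{T:0}P$ have spectral radius below one. This relatively open set contains every $T$-periodic network that agrees at $\bb$. On it, agreement holds, $\psi_k$ is $T$-periodic, $m$ exists, and $\psi_k$ and $m$ are continuous rational functions of the weights and $\bb$.
\end{lemma}
\begin{proof}See Appendix~\ref{app-basic}.\end{proof}

\section{Convergence Analysis}\label{sec-analysis}
Throughout this section, Assumptions~\ref{as-smooth}--\ref{as-net} hold and the network agrees at $\bb$. We separate the state into a slow variable, which follows the gradient, and a fast variable, which contains the consensus and tracking errors.

\subsection{Preliminaries}
Let $\nabla_k$ stack the gradients $\nabla f_i(x_k^i)$, and put $h_k=\frac1n\one^\T\nabla_k$ and $\eps_k=\bg_k-\nabla_k$. The tracking error is
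\[
\br_k=\by_k-\eps_k-n\pi_kh_k .
\]
By~\eqref{eq-y}, $\by_k-\bg_k$ is $\mathcal F_k$-measurable and has zero column sums. The same therefore holds for $\br_k$. By Lemmas~\ref{lem-basic} and~\ref{lem-psi}, the vectors $\zeta_k^\T=\sum_{t\ge k}\psi_{t+1}^\T D_tB_{t:k}P$ are bounded, and
\begin{equation}\label{eq-poisson}
\zeta_k^\T\br_k=\psi_{k+1}^\T D_k\br_k+\zeta_{k+1}^\T B_k\br_k .
\end{equation}
The gains $m_k$ may change sign. The next lemma removes this oscillation.

\begin{lemma}\label{lem-average}
If $m^->\gamma'$, there is a bounded sequence $c_k$ such that $\tilde m_k:=m_k-c_k+c_{k+1}\ge\gamma'$ for all $k\ge0$. If $m^+<-\gamma'$, there is one such that $\tilde m_k\le-\gamma'$ for all $k\ge0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app-basic}.\end{proof}

Given a bounded sequence $c_k$, we define the slow and fast variables by
\begin{equation}\label{eq-slow}
s_k=\omega_k^\T\bz_k-x^*-\alpha\zeta_k^\T\br_k-\alpha c_kh_k,\qquad
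\bfe_k=(P\bz_k;\alpha\br_k).
\end{equation}
Both are $\mathcal F_k$-measurable. Their second moments are finite by induction on $k$, and we put $S_k=\E\|s_k\|^2$.

\subsection{Main Results}
The first proposition shows that the slow variable represents all the models and takes gradient steps of signed length $\alpha\tilde m_k$. Its second estimate is two-sided, so it serves for divergence as well as convergence.

\begin{proposition}\label{prop-slow}
For all sufficiently small $\alpha>0$ and all $k\ge0$,
\begin{gather}
\|\bz_k-\one(x^*+s_k)\|\le C(\|\bfe_k\|+\alpha\|s_k\|),\label{eq-close}\\
\big|S_{k+1}-S_k+2\alpha\tilde m_k\E\langle s_k,\nabla f(x^*+s_k)\rangle\big|
\le C\big(\alpha^{3/2}S_k+\alpha^{1/2}\E\|\bfe_k\|^2+\alpha^2\sigma^2\big).\label{eq-S}
\end{gather}
\end{proposition}
\begin{proof}See Appendix~\ref{app-slow}.\end{proof}

The second proposition shows that the consensus and tracking errors contract, whatever the sign of the mobility.

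\begin{proposition}\label{prop-fast}
There are deterministic norms $|\cdot|_k$, with $\|\cdot\|\le|\cdot|_k\le C\|\cdot\|$, such that $U_k=\E|\bfe_k|_k^2$ satisfies, for all sufficiently small $\alpha>0$ and all $k\ge0$,
\begin{equation}\label{eq-U}
U_{k+1}\le\rho U_k+C\alpha^2(S_k+U_k+\sigma^2).
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app-fast}.\end{proof}

\subsection{Composite Relation}
\begin{proposition}\label{prop-comp}
Let $\gamma'>\gamma>0$ and $K\ge1$ be fixed, and let $\alpha>0$ be sufficiently small.
\begin{itemize}
\item[(a)] If $\varsigma\tilde m_k\ge\gamma'$ for all $k$, then $V_k=S_k+U_k$ satisfies $V_{k+1}\le(1-2\gamma\mu\alpha)V_k+C\alpha^2\sigma^2$.
\item[(b)] If $\varsigma\tilde m_k\le-\gamma'$ for all $k$, then $Q_k=S_k-KU_k$ satisfies $Q_{k+1}\ge(1+2\gamma\mu\alpha)Q_k-C\alpha^2\sigma^2$.
\end{itemize}
\end{proposition}
\begin{proof}
Assumption~\ref{as-convex} gives $\langle s,\varsigma\nabla f(x^*+s)\rangle\ge\mu\|s\|^2$. In the two respective cases, \eqref{eq-S} and~\eqref{eq-U} yield
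\begin{align*}
V_{k+1}&\le(1-2\gamma'\mu\alpha+C\alpha^{3/2})S_k+(\rho+C\alpha^{1/2})U_k+C\alpha^2\sigma^2,\\
Q_{k+1}&\ge(1+2\gamma'\mu\alpha-C\alpha^{3/2})S_k-(\rho+C\alpha^{1/2})KU_k-C\alpha^2\sigma^2,
\end{align*}
where $C$ may depend on $K$. Both claims follow once $C\alpha^{1/2}\le2(\gamma'-\gamma)\mu$ and $\rho+C\alpha^{1/2}\le1-2\gamma\mu\alpha$.
\end{proof}

\subsection{Convergence Theorem}
Let $G^2=\sum_i\|\nabla f_i(x^*)\|^2$.

\begin{theorem}\label{th-main}
Let Assumptions~\ref{as-smooth}--\ref{as-net} hold, let the network agree at $\bb$, and let $\gamma>0$. There are $\alpha_0,C>0$, depending only on the network, $\bb$, $\{D_k\}$, $L$, $\mu$ and $\gamma$, such that the following hold for $0<\alpha\le\alpha_0$ and all $k\ge0$.
\begin{itemize}
\item[(a)] If $\varsigma m^-$ and $\varsigma m^+$ both exceed $\gamma$, then
\[
\E\|\bx_k-\one x^*\|^2\le C(1-2\gamma\mu\alpha)^k\big(\|\bz_0-\one x^*\|^2+\alpha^2G^2\big)+C\alpha\sigma^2 .
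\]
\item[(b)] If $\varsigma m^-$ and $\varsigma m^+$ are both below $-\gamma$, and $\bx_{-1}=\bx_0=\one x_0$, then every agent $i$ satisfies
\[
\E\|x_k^i-x^*\|^2\ge(1+2\gamma\mu\alpha)^k\big(\tfrac18\|x_0-x^*\|^2-C\alpha^2G^2-C\alpha\sigma^2\big).
\]
\end{itemize}
In particular, if $m^+<0$, then (b) applies to every strongly convex $f$ and (a) applies to every strongly concave $f$.
\end{theorem}
\begin{proof}
Choose $\gamma'>\gamma$ for which the hypothesis still holds. Lemma~\ref{lem-average} provides $c_k$ such that the corresponding case of Proposition~\ref{prop-comp} applies. Since $\br_0=P\nabla_0$ and $\nabla f(x^*)=0$, we have
\begin{equation}\label{eq-init}
\|\br_0\|+\|h_0\|\le G+2L\|\bx_0-\one x^*\|.
\end{equation}

(a) Iteration gives $V_k\le(1-2\gamma\mu\alpha)^kV_0+C\alpha\sigma^2$. By~\eqref{eq-slow} and~\eqref{eq-init}, $V_0\le C(\|\bz_0-\one x^*\|^2+\alpha^2G^2)$. By~\eqref{eq-close}, $\E\|\bx_k-\one x^*\|^2\le CV_k$.

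(b) By~\eqref{eq-close}, there is $C_1\ge1$ such that
\[
\|s_k\|^2\le2\|x_k^i-x^*\|^2+C_1(\|\bfe_k\|^2+\alpha^2\|s_k\|^2).
\]
Take $K=2C_1$ and $C_1\alpha^2\le1/2$. Then $Q_k\le4\E\|x_k^i-x^*\|^2$. Proposition~\ref{prop-comp}(b) states that $Q_{k+1}-b\ge(1+2\gamma\mu\alpha)(Q_k-b)$ for $b=C\alpha\sigma^2/(2\gamma\mu)$. Hence $Q_k\ge(1+2\gamma\mu\alpha)^k(Q_0-b)$. At a common starting point, $P\bz_0=0$ and $\omega_0^\T\bz_0=x_0$, so~\eqref{eq-init} gives
\[
\|s_0-(x_0-x^*)\|+|\bfe_0|_0\le C\alpha(G+\|x_0-x^*\|).
\]
For small $\alpha$ this implies $Q_0\ge\frac12\|x_0-x^*\|^2-C\alpha^2G^2$, which completes the proof.
\end{proof}

Several familiar classes of networks always have positive mobility.

\begin{proposition}\label{prop-safe}
Let a network agree at $\bb$, and let $D_k=\Diag(d)$ with $d\ge0$, $d\ne0$. Then $m^->0$ in each of the following cases, whatever the matrices $B_k$ are:
(i) $\bb=0$;
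(ii) one stochastic vector $\phi$ satisfies $\phi^\T A_k=\phi^\T$ for all $k$, as happens when the $A_k$ are doubly stochastic;
(iii) $A_{k+2}=A_k$ for all $k$.
\end{proposition}
\begin{proof}See Appendix~\ref{app-safe}.\end{proof}

\begin{remark}
Reversal does not conflict with~\cite[Theorem~1]{source}, where the momentum tends to zero with the stepsize. The steady-state bound in that theorem stays above a positive multiple of $\sigma^2$ as $\alpha\to0$, because the tracking error, of order $\sigma^2$, is passed directly to the optimality gap. The correction $\zeta_k$ avoids this loss. On the other hand, our $\alpha_0$ and $C$ are not explicit.
\end{remark}

\begin{remark}
Theorem~\ref{th-main} is silent when $m^-\le0\le m^+$. For a periodic network with constant stepsizes and common momentum $\beta$, the mobility is a rational function of $\beta$ that is positive at zero. The theorem therefore decides all but finitely many of the values of $\beta$ at which such a network agrees.
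\end{remark}

\section{Reversal Results}\label{sec-reversal}
In the first two subsections all agents use the same parameters, $D_k=I$ and $\bb=\beta\one$, and we write $m(\beta)$ for the mobility.

\subsection{Rank-One Weights}
Define polynomials in $\beta$ by $H_{-1}=0$, $H_0=1$ and $H_j=\beta(H_{j-1}-H_{j-2})$ for $j\ge1$. Each $H_j$ with $j\ge0$ is monic of degree $j$, and $H_j(0)=0$ for $j\ge1$. For $0<\beta<1$, the roots $\lambda,\bar\lambda$ of $\lambda^2-\beta\lambda+\beta$ are nonreal with modulus $\sqrt\beta$, and $H_j=(\lambda^{j+1}-\bar\lambda^{j+1})/(\lambda-\bar\lambda)$. Hence, for $0\le\beta<1$ and $|z|\le1$,
\begin{equation}\label{eq-H}
|H_j|\le(j+1)\beta^{j/2},\qquad \sum_{j\ge0}H_jz^j=\frac1{1-\beta z+\beta z^2},\qquad \sum_{j\ge1}H_j=0 .
\end{equation}
For $0<\beta<1$ and $T\ge2$, summing geometric series also gives
\begin{equation}\label{eq-fold}
\sum_{\substack{j\ge0\\ T\mid j+1}}H_j=\frac{H_{T-1}}{|1-\lambda^T|^2},\qquad
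\sum_{\substack{j\ge0\\ T\mid j+2}}H_j=\frac{H_{T-2}+\beta^{T-1}}{|1-\lambda^T|^2}.
\end{equation}

\begin{lemma}\label{lem-rank}
(a) A row-stochastic sequence with $\sup_k\|PA_k\|<(1-\sqrt\beta)^2$ agrees at $\beta\one$.

(b) Let $A_k=\one v_k^\T$ and $B_k=\tilde v_k\one^\T$, where $v_k,\tilde v_k$ are $T$-periodic stochastic vectors. Then agreement holds for every $\beta\in[0,1)$, and
\begin{equation}\label{eq-rank}
m(\beta)=\frac n{1-\beta}\sum_{j\ge0}H_j(\beta)\,\frac1T\sum_{k=0}^{T-1}v_{k+j+2}^\T\tilde v_k .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app-rank}.\end{proof}

Rank-one weights satisfy Assumption~\ref{as-net} when the vectors are positive. If some have zero entries, we replace every vector $v$ by $(1-\tau)v+\tau\one/n$. By~\eqref{eq-H} and~\eqref{eq-rank}, this changes $m(\beta)$ by $\mathcal{O}(\tau)$, uniformly on compact subsets of $[0,1)$. Negative mobility thus persists for small $\tau>0$.

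\begin{example}[Two agents]
Let $v_k=\tilde v_k=\frac12\one+\frac25\cos(k\pi/3)(e_1-e_2)$. The period mean of $v_{k+\ell}^\T v_k$ is $\frac12+\frac4{25}\cos(\ell\pi/3)$. At $z=e^{\mathrm i\pi/3}$ we have $1-\beta z+\beta z^2=1-\beta$ and $\operatorname{Re}z^2=-\frac12$. Therefore
\[
m(\beta)=\frac2{1-\beta}\Big(\frac12-\frac{2}{25(1-\beta)}\Big)=\frac{0.84-\beta}{(1-\beta)^2},
\]
as announced in~\eqref{eq-intro}.
\end{example}

\begin{example}[A rotating aggregator]
Let five agents take turns as the hub from which all pull and to which all push, so that $v_k=\tilde v_k=e_{1+(k\bmod5)}$. Since $H_3=\beta^3-2\beta^2$, \eqref{eq-fold} gives
\[
m(\beta)=-\frac{5\beta^2(2+\beta)}{|1-\lambda^5|^2}<0\qquad\text{for all }\beta\in(0,1).
\]
\end{example}

\begin{example}[Period three]\label{ex-three}
Let $n=T=3$, $(v_0,v_1,v_2)=(e_1,e_2,e_2)$ and $(\tilde v_0,\tilde v_1,\tilde v_2)=(e_3,e_3,e_1)$. Only the terms with $k=2$ and $3\mid j+1$ contribute to~\eqref{eq-rank}. Since $H_2=\beta^2-\beta$ and $|1-\lambda^3|^2=1+3\beta^2$,
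\[
m(\beta)=-\frac{\beta}{1+3\beta^2}<0\qquad\text{for all }\beta\in(0,1).
\]
Fix $\beta$ and make the weights positive as above. By Proposition~\ref{prop-safe}, each of the three weight pairs minimizes, and so does the alternation of any two. Cycling through all three maximizes.
\end{example}

\subsection{Application 1: Undirected Graphs with Equal-Neighbor Weights}
The examples might suggest that reversal needs specially designed weights. The next theorem shows that the graphs alone can produce it, with essentially any dependence on $\beta$. Its condition $\Phi(0)\ge0$ is necessary by Proposition~\ref{prop-safe}(i).

\begin{theorem}\label{th-universal}
Let $0<\bar\beta<1$ and $\delta>0$, and let $\Phi:[0,\bar\beta]\to\R$ be continuous with $\Phi(0)\ge0$. There are a number $\kappa>0$ and a periodic sequence of connected undirected graphs such that the equal-neighbor network agrees at every $\beta\in[0,\bar\beta]$ and
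\[
\max_{0\le\beta\le\bar\beta}|\kappa\,m(\beta)-\Phi(\beta)|<\delta .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a positive expansion.} By the Weierstrass theorem, we may assume that $(1-\beta)\Phi(\beta)$ is a polynomial and that $\Phi(0)>0$. Expand this polynomial in the basis $\{H_j\}_{j\ge0}$. The coefficient of $H_0$ is $\Phi(0)$. By the last identity in~\eqref{eq-H}, adding one large constant to the coefficients of all $H_j$ with $j\ge1$ leaves the sum unchanged. Thus
\[
(1-\beta)\Phi(\beta)=\sum_{j\ge0}\theta_jH_j(\beta)
\]
for a bounded sequence of \emph{positive} numbers $\theta_j$.

\emph{Step 2: rank-one weights.} Let $T=2N+1$ with $N\ge2$. Take as agents the $n_0$ unordered pairs in $\mathbb Z_T$ whose cyclic distance $\ell$ lies in $\{2,\dots,N\}$. Let $v_k$ give such a pair the weight $\sqrt{\theta_{\ell-2}}/Z$ if it contains $k\bmod T$, and zero otherwise, where $Z=2\sum_{\ell=2}^N\sqrt{\theta_{\ell-2}}$. Each residue lies in exactly two pairs of each distance, so $v_k$ is stochastic.

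For $2\le\ell\le N$, the supports of $v_k$ and $v_{k+\ell}$ share only the pair $\{k,k+\ell\}$, so $Z^2v_{k+\ell}^\T v_k=\theta_{\ell-2}$. For every $\ell$, the Cauchy--Schwarz inequality gives $0\le Z^2v_{k+\ell}^\T v_k\le2N\sup_j\theta_j$. With $\tilde v_k=v_k$ and $\kappa=Z^2/n_0$, formulas~\eqref{eq-H} and~\eqref{eq-rank} yield
\[
(1-\beta)\,|\kappa\,m(\beta)-\Phi(\beta)|\le2N\sup_j\theta_j\sum_{j\ge N-1}(j+1)\bar\beta^{j/2}.
\]
The right side tends to zero as $N\to\infty$. Fix a large $N$, and then mix each $v_k$ with a small multiple of the uniform vector. We obtain positive vectors $v_k$ whose rank-one network satisfies the required inequality.

\emph{Step 3: graphs.} We replace each of the $n_0$ agents by a class of $q^2$ vertices, where $q$ is a large prime. Enumerate the $q+1$ lines through the origin of $\mathbb F_q^2$. Let $\mathcal L^k_{ij}$ be the union of the first $E^k_{ij}=\lceil q[v_k]_i[v_k]_j\rceil$ of them. On the vertex set $[n_0]\times\mathbb F_q^2$, join $(i,\xi)$ and $(j,\xi')$ at time $k$ when $\xi-\xi'\in\mathcal L^k_{ij}$.

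This graph is undirected because $\mathcal L^k_{ij}=\mathcal L^k_{ji}=-\mathcal L^k_{ij}$. Since $0\in\mathcal L^k_{ij}$, it has all self-loops and edges between any two classes. For large $q$, each $\mathcal L^k_{ii}$ contains two lines and so generates $\mathbb F_q^2$. Hence the graph is connected. Moreover,
\[
|\mathcal L^k_{ij}|=E^k_{ij}(q-1)+1=q^2[v_k]_i[v_k]_j+\mathcal{O}(q),
\]
and all vertices of class $i$ have the same degree $\deg_k(i)=\sum_j|\mathcal L^k_{ij}|=q^2[v_k]_i+\mathcal{O}(q)$.

Let $\mathcal V$ be the space of vectors that are constant on each class. The equal-neighbor matrix $A_k$ and the projector $P$ both preserve $\mathcal V$ and $\mathcal V^\perp$. On $\mathcal V$, $A_k$ acts as the $n_0\times n_0$ matrix
\[
[\hat A_k]_{ij}=|\mathcal L^k_{ij}|/\deg_k(i)=[v_k]_j+\mathcal{O}(1/q),
\]
and $B_k=A_k^\T$ acts as $\hat A_k^\T$. To bound $A_k$ on $\mathcal V^\perp$, note that the $(i,j)$ block of the adjacency matrix is a convolution on $\mathbb F_q^2$, so it is diagonalized by the characters. A nontrivial character sums to $q$ on one line through the origin and to zero on all the others. Its sum over $\mathcal L^k_{ij}$ is therefore $1-E^k_{ij}$ or $q+1-E^k_{ij}$, which has modulus at most $q$. Thus $A_k$ has norm $\mathcal{O}(1/q)$ on $\mathcal V^\perp$, and altogether $\|PA_k\|=\mathcal{O}(1/q)$. By Lemma~\ref{lem-rank}(a), both $\{A_k\}$ and $\{\hat A_k\}$ agree at every $\beta\le\bar\beta$ when $q$ is large.

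Let $\hat\psi_k,\hat\pi_k$ belong to the network $(\hat A_k,\hat A_k^\T)$. Their class-constant extensions, divided by $q^2$, satisfy the relations that define $\psi_k$ and $\pi_k$. Since $n=n_0q^2$, we get $n\psi_{k+1}^\T\pi_k=n_0\hat\psi_{k+1}^\T\hat\pi_k$, so the two networks have the same mobility. By Lemma~\ref{lem-cont} and compactness, this mobility tends to that of Step~2 as $q\to\infty$, uniformly on $[0,\bar\beta]$.
\end{proof}

\begin{corollary}
Let $\mathcal K_+,\mathcal K_-\subset(0,1)$ be disjoint nonempty compact sets. There is a periodic sequence of connected undirected graphs whose equal-neighbor network agrees on $\mathcal K_+\cup\mathcal K_-$, with $m>0$ on $\mathcal K_+$ and $m<0$ on $\mathcal K_-$. On this network, in the sense of Theorem~\ref{th-main}, \ALG\ minimizes for $\beta\in\mathcal K_+$ and maximizes for $\beta\in\mathcal K_-$.
\end{corollary}
\begin{proof}
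Apply Theorem~\ref{th-universal} with $\bar\beta=\max(\mathcal K_+\cup\mathcal K_-)$, a small $\delta$, and $\Phi(\beta)=\operatorname{dist}(\beta,\mathcal K_-)-\operatorname{dist}(\beta,\mathcal K_+\cup\{0\})$.
\end{proof}

\subsection{Application 2: Uncoordinated Hyper-Parameters}\label{sec-tuning}
We return to individual parameters. Call a tuning \emph{safe} if $m^->0$ on every network that agrees at $\bb$. Besides constant stepsizes, we consider the normalized stepsizes
\begin{equation}\label{eq-normal}
[D_k]_{ii}=\frac{d_i}{n[\pi_k]_i},
\end{equation}
which are bounded by Lemma~\ref{lem-basic}. The agents obtain $n\pi_k=B_{k:0}\one$ by pushing one extra scalar, initialized at $1$. They need not know $n$.

\begin{lemma}\label{lem-amplify}
Let $\bb\in[0,1)^n$ be nonzero, and let $w\in\R^n$ not be a multiple of $\one-\bb$. There is a periodic sequence of positive row-stochastic matrices that agrees at $\bb$ and satisfies $w^\T\bar\psi<0$, where $\bar\psi$ is the period mean of $\psi_k$.
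\end{lemma}
\begin{proof}See Appendix~\ref{app-amplify}.\end{proof}

\begin{theorem}\label{th-tuning}
Let $n\ge2$, $\bb\in[0,1)^n$, and $d\ge0$ with $d\ne0$.
\begin{itemize}
\item[(a)] The constant tuning $D_k=\Diag(d)$ is safe if and only if $\bb=0$.
\item[(b)] For $\bb\ne0$, the tuning~\eqref{eq-normal} is safe if and only if $d=\kappa(\one-\bb)$ for some $\kappa>0$. In that case $m=\kappa$ on every network that agrees at $\bb$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Sufficiency is Proposition~\ref{prop-safe}(i). Let $\bb\neq0$. At most one positive stochastic vector $\tilde v$ makes $w=n\Diag(d)\tilde v$ a multiple of $\one-\bb$. Choose any other, put $B_k=\tilde v\one^\T$, and take $\{A_k\}$ from Lemma~\ref{lem-amplify}. Then $\pi_k=\tilde v$ for $k\ge1$, so $m=w^\T\bar\psi<0$.

(b) Under~\eqref{eq-normal} we have $m_k=d^\T\psi_{k+1}$. If $d=\kappa(\one-\bb)$, the normalization in~\eqref{eq-psi} gives
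\[
m_k=\kappa\,(1+\one^\T\psi_{k+1}-\one^\T\psi_k).
\]
The last two terms telescope and $\psi_k$ is bounded, so $m=\kappa$. Otherwise, Lemma~\ref{lem-amplify} with $w=d$, together with $B_k=\one\one^\T/n$, gives a network with $m<0$.
\end{proof}

\begin{remark}
One agent with an arbitrarily small positive momentum thus makes every constant tuning unsafe. The stepsizes $\alpha(1-\beta_i)/(n[\pi_k]_i)$ repair this while leaving the momentum parameters uncoordinated. With them, for strongly convex $f$, Theorem~\ref{th-main}(a) holds with any $\gamma<1$ on every network that agrees. Within the family~\eqref{eq-normal}, the common factor $\alpha$ cannot be dispensed with.
\end{remark}

\section{Conclusions}\label{sec-conc}
With heavy-ball momentum on a time-varying network, consensus and gradient tracking do not imply descent. For small stepsizes, the direction of motion is given by the sign of the mobility. That sign can be negative with two agents or with period three, and on undirected graphs with standard weights it can change any finite number of times as the momentum grows. One extra scalar and one specific stepsize ratio exclude reversal whenever consensus is stable. We have not determined the behavior at zero mobility, nor an explicit range of stepsizes for which the criterion applies.

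\begin{thebibliography}{99}
\bibitem{source} D.~T.~A. Nguyen, S.~Wang, D.~T. Nguyen, A.~Nedi\'c, and H.~V. Poor, ``Decentralized federated learning with gradient tracking over time-varying directed networks,'' arXiv:2409.17189, 2024.
\bibitem{xin2018} R.~Xin and U.~A. Khan, ``A linear algorithm for optimization over directed graphs with geometric convergence,'' \emph{IEEE Control Syst. Lett.}, vol.~2, 2018.
\bibitem{pu2021} S.~Pu, W.~Shi, J.~Xu, and A.~Nedi\'c, ``Push--pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{saad} F.~Saadatniaki, R.~Xin, and U.~A. Khan, ``Optimization over time-varying directed graphs with row and column-stochastic matrices,'' arXiv:1810.07393, 2018.
\bibitem{nedicAB} A.~Nedi\'c, D.~T.~A. Nguyen, and D.~T. Nguyen, ``$AB$/Push-Pull method for distributed optimization in time-varying directed networks,'' arXiv:2209.06974, 2022.
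\bibitem{xinHB} R.~Xin and U.~A. Khan, ``Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking,'' arXiv:1808.02942, 2018.
\bibitem{accAB} D.~T.~A. Nguyen, D.~T. Nguyen, and A.~Nedi\'c, ``Accelerated $AB$/Push-Pull methods for distributed optimization over time-varying directed networks,'' \emph{IEEE Trans. Control Netw. Syst.}, 2024.
\bibitem{ren} W.~Ren, ``Second-order consensus algorithm with extensions to switching topologies and reference models,'' in \emph{Proc. Amer. Control Conf.}, 2007.
\bibitem{liang} L.~Liang, G.~Luo, and K.~Yuan, ``On the linear speedup of the Push-Pull method for decentralized optimization over digraphs,'' arXiv:2506.18075, 2025.
\bibitem{algh} S.~A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.
\bibitem{limits} F.~Wang, Y.~He, S.~Alghunaim, and K.~Yuan, ``On the limits of stochastic Push-Pull over time-varying digraphs,'' arXiv:2610.32422, 2026.
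\bibitem{kushner} H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd~ed. Springer, 2003.
\bibitem{eichhorn} R.~Eichhorn, P.~Reimann, and P.~H\"anggi, ``Brownian motion exhibiting absolute negative mobility,'' \emph{Phys. Rev. Lett.}, vol.~88, 190601, 2002.
\bibitem{joubaud} R.~Joubaud, G.~Pavliotis, and G.~Stoltz, ``Langevin dynamics with space-time periodic nonequilibrium forcing,'' arXiv:1403.1883, 2014.
\bibitem{kempe} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003.
\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\end{thebibliography}

\appendix
\subsection{Basic Results}\label{app-basic}
\begin{proof}[Proof of Lemma~\ref{lem-basic}]
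By strong connectivity and the self-loops, the set of agents reached from a given agent grows at each step until it equals $[n]$. Hence all entries of $A_{k+n-1:k}$ and $B_{k+n-1:k}$ are at least $a^{n-1}$. The first product contracts $\max(u)-\min(u)$ by the factor $1-a^{n-1}$. The second contracts the $\ell_1$-norm of zero-sum vectors by the same factor. Single factors do not increase these quantities.

This proves the bound on $B_{t:k}P$. It also proves agreement at $\bb=0$, because the entries of $u_{t+1}=A_tu_t$ lie between $\min(u_t)$ and $\max(u_t)$. Finally, $[\pi_k]_i\ge a^{n-1}$ for $k\ge n-1$, and the self-loops give $[\pi_k]_i\ge a^k/n$ for smaller $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-psi}]
The increment $\cA_{t+1:k}-\cA_{t:k}=(\cA_t-I)P\cA_{t:k}$ has norm at most $C\rho^{t-k}$. Hence $\cA_{t:k}$ converges as $t\to\infty$, and the limit is bounded uniformly in $k$. The limit is annihilated by $P$ and fixes $\one$, so it equals $\one\omega_k^\T$ with $\omega_k^\T\one=1$. From $\cA_{t:k}=\cA_{t:k+1}\cA_k$ we get $\omega_k^\T=\omega_{k+1}^\T\cA_k$. Call the first half of $\omega_k$ $\psi_k$. The second block of this relation shows that the second half is $-D_\beta\psi_{k+1}$. The first block and $\omega_k^\T\one=1$ then give~\eqref{eq-psi}.

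Any other bounded solution of~\eqref{eq-psi} defines bounded vectors $\omega_k'$ with unit sum and $(\omega_k')^\T=(\omega_t')^\T\cA_{t:k}$. Letting $t\to\infty$ gives $\omega_k'=\omega_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-cont}]
For $j\ge1$ we have $P\cA_{jT:0}=(P\cA_{T:0})^j$ and $B_{jT:0}P=(B_{T:0}P)^j$. The spectral conditions are therefore equivalent to agreement and to $\|B_{t:k}P\|\le C\rho^{t-k}$, respectively. Under them, $1$ is a simple eigenvalue of $\cA_{T:0}$ and of $B_{T:0}$, and all other eigenvalues lie in the open unit disk. By uniqueness $\omega_k$ is periodic, so
\begin{equation}\label{eq-cramer}
\omega_0^\T(I-\cA_{T:0}+\one\one^\T)=\one^\T .
\end{equation}
The matrix in~\eqref{eq-cramer} is nonsingular. Indeed, if it annihilates $u$, multiplication by $\omega_0^\T$ gives $\one^\T u=0$. Then $\cA_{T:0}u=u$, so $u$ is a multiple of $\one$ and must vanish. Thus $\omega_k^\T=\omega_0^\T\cA_{T:k}$, $0\le k\le T$, is a continuous rational function of the data. The same argument applies to $B_{T:0}^\T$ and to the periodic sequence that $\pi_k$ approaches. Hence $m_k$ approaches a periodic sequence, whose mean is $m$.
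\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-average}]
If $m^->\gamma'$, choose $T$ and $k_0$ such that $\frac1T\sum_{t=k}^{k+T-1}m_t\ge\gamma'$ for all $k\ge k_0$. For these $k$, put $c_k=\frac1T\sum_{j=0}^{T-1}(T-1-j)m_{k+j}$. This sequence is bounded, and $\tilde m_k=\frac1T\sum_{t=k}^{k+T-1}m_t$. Define $c_{k_0-1},\dots,c_0$ successively by requiring $\tilde m_k=\gamma'$. For the second claim, apply this argument to $-m_k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-slow}}\label{app-slow}
We have $\bz_k-\one\omega_k^\T\bz_k=(I-\one\omega_k^\T)P\bz_k$ and $\|h_k\|\le L\|\bz_k-\one x^*\|$. Hence~\eqref{eq-slow} gives
\[
\|\bz_k-\one(x^*+s_k)\|\le C\|\bfe_k\|+C\alpha\big(\|\bz_k-\one(x^*+s_k)\|+\|s_k\|\big).
\]
For small $\alpha$ this proves~\eqref{eq-close}. It follows that
\begin{equation}\label{eq-h}
\|h_k\|\le C(\|s_k\|+\|\bfe_k\|).
\end{equation}
Put $\nu_k=\|\bfe_k\|+\alpha\|s_k\|+\alpha\|\eps_k\|$ and $\Delta_k=\nabla_{k+1}-\nabla_k$. Since $\by_k=\br_k+\eps_k+n\pi_kh_k$, we have $\alpha\|\by_k\|\le C\nu_k$. Also, $\bz_{k+1}-\bz_k=(\cA_k-I)P\bz_k-\alpha(D_k\by_k;0)$. Assumption~\ref{as-smooth} and~\eqref{eq-close} therefore yield
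\begin{equation}\label{eq-Delta}
\|\Delta_k\|+\|h_k-\nabla f(x^*+s_k)\|\le C\nu_k .
\end{equation}

From~\eqref{eq-y}, \eqref{eq-z} and Lemma~\ref{lem-psi},
\begin{align}
\br_{k+1}&=B_k\br_k+(B_k-I)\eps_k+(I-\pi_{k+1}\one^\T)\Delta_k,\label{eq-r}\\
\omega_{k+1}^\T\bz_{k+1}&=\omega_k^\T\bz_k-\alpha m_kh_k-\alpha\psi_{k+1}^\T D_k(\br_k+\eps_k).\nonumber
\end{align}
Substitute these relations and $h_{k+1}=h_k+\frac1n\one^\T\Delta_k$ into~\eqref{eq-slow}. The terms in $\br_k$ cancel by~\eqref{eq-poisson}, leaving
\begin{align*}
s_{k+1}=s_k-\alpha\tilde m_kh_k&-\alpha\big[\psi_{k+1}^\T D_k+\zeta_{k+1}^\T(B_k-I)\big]\eps_k\\
&-\alpha\big[\zeta_{k+1}^\T(I-\pi_{k+1}\one^\T)+\tfrac1nc_{k+1}\one^\T\big]\Delta_k .
\end{align*}
Both brackets are deterministic and bounded. Writing $w_k^\T$ for the first and using~\eqref{eq-Delta}, we obtain
\[
s_{k+1}-s_k=-\alpha\tilde m_k\nabla f(x^*+s_k)-\alpha w_k^\T\eps_k+\alpha R_k,\qquad\|R_k\|\le C\nu_k .
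\]
Now expand $S_{k+1}-S_k=2\E\langle s_k,s_{k+1}-s_k\rangle+\E\|s_{k+1}-s_k\|^2$. The last term is at most $C\alpha^2(S_k+\E\|\bfe_k\|^2+\sigma^2)$. By Assumption~\ref{as-noise}, $\E\langle s_k,w_k^\T\eps_k\rangle=0$. Finally, for $\alpha\le1$, Young's inequality gives
\[
\alpha\|s_k\|\nu_k\le C\big(\alpha^{3/2}\|s_k\|^2+\alpha^{1/2}\|\bfe_k\|^2+\alpha^2\|\eps_k\|^2\big).
\]
These three facts prove~\eqref{eq-S}.\qed

\subsection{Proof of Proposition~\ref{prop-fast}}\label{app-fast}
By~\eqref{eq-z}, \eqref{eq-r} and $P\br_k=\br_k$, we have $\bfe_{k+1}=\Lambda_k\bfe_k+\alpha R_k'$, where
\[
\Lambda_k=\begin{bmatrix}P\cA_k&-P(D_k;0)\\0&B_kP\end{bmatrix},\qquad
R_k'=\begin{bmatrix}-P(D_k;0)(n\pi_kh_k+\eps_k)\\(B_k-I)\eps_k+(I-\pi_{k+1}\one^\T)\Delta_k\end{bmatrix}.
\]
The matrix $\Lambda_k$ does not depend on $\alpha$. By~\eqref{eq-h} and~\eqref{eq-Delta}, $\|R_k'\|\le C(\|s_k\|+\|\bfe_k\|+\|\eps_k\|)$.

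For $t>k$, the diagonal blocks of $\Lambda_{t:k}$ are $P\cA_{t:k}$ and $B_{t:k}P$. Its off-diagonal block is a sum of $t-k$ terms, each of norm at most $C\rho^{t-k}$. After increasing $\rho<1$, we thus have $\|\Lambda_{t:k}\|\le C\rho^{t-k}$. Define
\[
|\bfe|_k=\sup_{t\ge k}\rho^{k-t}\|\Lambda_{t:k}\bfe\|.
\]
Then $\|\bfe\|\le|\bfe|_k\le C\|\bfe\|$ and $|\Lambda_k\bfe|_{k+1}\le\rho|\bfe|_k$. Hence $|\bfe_{k+1}|_{k+1}\le\rho|\bfe_k|_k+C\alpha\|R_k'\|$. Squaring, using $(\rho x+y)^2\le\rho x^2+y^2/(1-\rho)$, and taking expectations gives~\eqref{eq-U}.\qed

\subsection{Proof of Proposition~\ref{prop-safe}}\label{app-safe}
By Lemma~\ref{lem-basic}, it suffices to bound the entries of $\psi_k$ below by a positive constant.

(i) Here $\one\psi_k^\T=\lim_tA_{t:k}$, so $\psi_k$ is stochastic. The identity $\psi_k^\T=\psi_{k+n-1}^\T A_{k+n-1:k}$ shows that its entries are at least $a^{n-1}$.

(ii) The vector $\phi$ is positive because $A_0$ is irreducible. The constant sequence $\psi_k=\phi/(1-\bb^\T\phi)$ solves~\eqref{eq-psi}.

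(iii) By uniqueness, $\psi_{k+2}=\psi_k$. With $\chi_k=(I+D_\beta)\psi_k$, the recursion in~\eqref{eq-psi} becomes
\[
\chi_k^\T=\chi_{k+1}^\T M_k,\qquad M_k=(I+D_\beta)^{-1}(A_k+D_\beta).
\]
Each $M_k$ is row-stochastic and irreducible with a positive diagonal, and hence so is $M_1M_0$. Thus $\chi_0$ is a multiple of the positive left Perron vector of $M_1M_0$, and $\chi_1^\T=\chi_0^\T M_1$. All entries of $\psi_0$ and $\psi_1$ therefore have the same sign. Adding the normalizations for $k=0,1$ gives $(\one-\bb)^\T(\psi_0+\psi_1)=2$, so this sign is positive.\qed

\subsection{Proof of Lemma~\ref{lem-rank}}\label{app-rank}
(a) Start~\eqref{eq-free} at time $k$ with $\|(u_k;u_{k-1})\|\le1$, and put $\tilde u_t=Pu_t$. Then $\tilde u_{t+1}=\beta(\tilde u_t-\tilde u_{t-1})+PA_t\tilde u_t$, so
\[
\tilde u_t=H_{t-k}\tilde u_k-\beta H_{t-k-1}\tilde u_{k-1}+\sum_{j=k}^{t-1}H_{t-1-j}PA_j\tilde u_j .
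\]
Since $\sum_j(j+1)\beta^{j/2}=(1-\sqrt\beta)^{-2}$, there is $\rho\in(\sqrt\beta,1)$ such that
\[
\vartheta:=\sup_t\|PA_t\|\sum_{j\ge0}(j+1)\beta^{j/2}\rho^{-j-1}<1 .
\]
For any $t'\ge k$, the number $M=\max_{k\le t\le t'}\rho^{k-t}\|\tilde u_t\|$ then satisfies $M\le C+\vartheta M$. Hence $\|\tilde u_t\|\le C\rho^{t-k}$. Moreover, $u_{t+1}-u_t=\beta(u_t-u_{t-1})+(A_t-I)\tilde u_t$ and $\beta<\rho$, so $\|u_t-u_{t-1}\|\le C\rho^{t-k}$. These two bounds give $\|P(u_t;u_{t-1})\|\le C\rho^{t-k}$.

(b) Agreement follows from (a), since $PA_k=0$. Put $\psi_k=(1-\beta)^{-1}\sum_{j\ge0}H_jv_{k+j}$. By~\eqref{eq-H}, this sequence is bounded, $\one^\T\psi_k=1/(1-\beta)$, and
\[
\psi_k-\beta\psi_{k+1}+\beta\psi_{k+2}=\frac{v_k}{1-\beta}=A_k^\T\psi_{k+1}.
\]
It therefore solves~\eqref{eq-psi}. Since $\pi_{k+1}=\tilde v_k$, we have $m_{k+1}=n\psi_{k+2}^\T\tilde v_k$. Averaging over a period gives~\eqref{eq-rank}.\qed

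\subsection{Proof of Lemma~\ref{lem-amplify}}\label{app-amplify}
Choose $i$ with $\beta_i>0$, and then $j$ with $w_j/(1-\beta_j)\ne w_i/(1-\beta_i)$. Let $W$ be the permutation matrix that exchanges $i$ and $j$. Write $\mathcal I$, $\mathcal W$ and $\mathcal R$ for the matrix $\cA_k$ in~\eqref{eq-z} when $A_k$ equals $I$, $W$ and $\one e_i^\T$, respectively. For $\psi\in\R^n$, let $\omega(\psi)=(\psi;-D_\beta\psi)$.

\textbf{The matrix $\mathcal R$:} With $A_k=\one e_i^\T$ in~\eqref{eq-free}, the value of agent $i$ converges to $([u_0]_i-\beta_i[u_{-1}]_i)/(1-\beta_i)$. Every other agent $l$ obeys $[u_{k+1}]_l=[u_k]_i+\beta_l([u_k]_l-[u_{k-1}]_l)$, and by~\eqref{eq-H} it has the same limit. Thus $\mathcal R^N\to\one\,\omega(\psi^0)^\T$ as $N\to\infty$, where $\psi^0=e_i/(1-\beta_i)$.

\textbf{The matrices $\mathcal I$ and $\mathcal W$:} The matrix $\mathcal I$ splits into $2\times2$ blocks with eigenvalues $1$ and $\beta_l$, so its powers converge to a limit $\mathcal I^\infty$. Its left fixed vectors are exactly the rows $\omega(\psi)^\T$. Right multiplication by $\mathcal I$ preserves the sum of the two halves of a row. Since $\omega(\psi)^\T\mathcal W=(W\psi;-D_\beta\psi)^\T$, we obtain
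\[
\omega(\psi)^\T\mathcal W\mathcal I^\infty=\omega(\psi')^\T,\qquad\psi'=(I-D_\beta)^{-1}(W-D_\beta)\psi .
\]
The map $\psi\mapsto\psi'$ preserves the line of vectors that are supported on $\{i,j\}$ and satisfy $(\one-\bb)^\T\psi=1$. Direct substitution gives
\[
\psi_i'-\psi_j'=-\Gamma(\psi_i-\psi_j),\qquad\Gamma=1+\frac{\beta_i}{1-\beta_i}+\frac{\beta_j}{1-\beta_j}>1 .
\]
By the choice of $j$, $w^\T\psi$ is a nonconstant affine function of $\psi_i-\psi_j$ on this line. The $J$-th iterate $\psi^J$ of $\psi^0$ has $\psi^J_i-\psi^J_j=(-\Gamma)^J/(1-\beta_i)$. We can therefore fix $J\ge1$ with $w^\T\psi^J<0$.

\textbf{The periodic sequence:} In order of time, one period consists of $N^2$ copies of $I$, then $J$ blocks of $N$ copies of $I$ followed by one $W$, and finally $N$ copies of $\one e_i^\T$. As $N\to\infty$,
\[
\cA_{T:0}=\mathcal R^N(\mathcal W\mathcal I^N)^J\mathcal I^{N^2}\longrightarrow\one\,\omega(\psi^J)^\T .
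\]
Hence $P\cA_{T:0}\to0$, and the sequence agrees for large $N$. The matrix in~\eqref{eq-cramer} has a nonsingular limit, so $\omega_T=\omega_0$ stays bounded. For $0\le k\le N^2$,
\[
\omega_k^\T=\omega_T^\T\mathcal R^N(\mathcal W\mathcal I^N)^J\mathcal I^{N^2-k}\longrightarrow\omega(\psi^J)^\T .
\]
This convergence is uniform in $k$, because the powers of $\mathcal I$ are bounded and fix $\omega(\psi^J)^\T$. At the remaining $\mathcal{O}(N)$ times of the period, $\omega_k^\T=\omega_T^\T\cA_{T:k}$ is bounded independently of $N$. Thus $\bar\psi\to\psi^J$, and $w^\T\bar\psi<0$ for some fixed large $N$.

Finally, replace each $A_k$ by $(1-\tau)A_k+\tau\one\one^\T/n$. By Lemma~\ref{lem-cont}, applied with $B_k=\one\one^\T/n$, agreement and the strict inequality persist for small $\tau>0$.\qed

\end{document}
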